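# Pay Me or Put It Elsewhere! Compensation in Temporal Voting Over Public Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

In temporal voting over public chores, one project is selected at each timestep, and each of $n$ agents incurs a unit of disutility whenever she disapproves of the selection. Minimizing the largest disutility is known to be manipulable. We ask whether paying the agents helps, where payments do not count towards the objective and need not be budget balanced. Without payments, the best strategyproof approximation ratio is $\Theta(n)$, even with randomization and two projects. With payments and two projects, we obtain ratio $O(\sqrt n)$ by a deterministic polynomial-time mechanism. This mechanism is *stepwise* strategyproof: no misreport benefits an agent at even one timestep. Among stepwise strategyproof mechanisms, including randomized ones, we show that the optimal ratio is $\Theta(\sqrt n)$ for two projects and $\Theta(n)$ for three or more. For two projects, we also give an online mechanism with ratio $O(\sqrt{n\log n})$, and an offline mechanism with ratio $O(\Gamma\log n)$ when no project draws more than a known number $\Gamma$ of disapprovals at any timestep.

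## 1 Introduction

An airport has two approach routes for night flights and must announce one of them for each week of the coming year. Residents' objections change from week to week: one family has exams in June, another works night shifts in winter. If the airport always picks the route with fewer objections, the same household may lose every week. If it protects the worst-off household instead, every resident has a reason to invent objections and appear worse off than she is.

Elkind, Neoh, and Teh [2025] model such decisions as *temporal voting over public chores*. They show that total disutility (Min-Sum) can be minimized by a strategyproof mechanism, whereas maximum disutility (Min-Max) cannot. To our knowledge, the best strategyproof guarantee for Min-Max in their model is the factor $n$ obtained by minimizing the sum.

Their model leaves out a common response to local opposition, which is to offer money. Money creates a difficulty of its own, since a resident may now object merely to collect it. This leads to our question: *can compensation make it possible to protect the worst-off agent while keeping everyone honest?*

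### 1.1 Our Contributions

Our mechanisms with payments are *stepwise strategyproof*: truthful reporting is optimal for each timestep separately. It thus remains optimal if the program is cancelled early, or if an agent discounts the future at a private rate. The table gives the optimal approximation ratios for Min-Max. All upper bounds are deterministic, and all lower bounds allow randomization.

| | Strategyproof, no payments | Stepwise strategyproof, with payments |
|---|---|---|
| Two projects | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| Three or more projects | $\Theta(n)$ | $\Theta(n)$ |

In Section 3, we prove a lower bound of $(n+1)/2$ without payments. We also show that no payments make exact Min-Max strategyproof.

In Section 4, we present our main result, a $(22\sqrt n+29)$-approximation for two projects that pays each agent $0$ or $1$ per timestep. We also obtain ratio $O(\Gamma\log n)$ for two projects when each draws at most $\Gamma$ disapprovals per timestep.

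In Section 5, we prove lower bounds for stepwise strategyproof mechanisms. The bound is $\Omega(\min\{\Gamma,\sqrt n\})$ for two projects, and $\Omega(n)$ for three projects even when $\Gamma=3$. We do not know whether these two bounds extend to all strategyproof mechanisms with payments.

In Section 6, we show that our main two-project mechanism can be run online, with ratio $O(\sqrt{n\log n})$ after every timestep.

### 1.2 Related Work

**Temporal Voting.** Manipulation of temporal and multi-issue elections with approval ballots was studied by Lackner et al. [2023] and Elkind et al. [2024]. Borodin and Lueger [2026] consider an online form of strategyproofness in which an agent cannot improve the current decision by changing her current ballot. Our stepwise notion lets her change all of her ballots. These works do not use payments.

**Truthful Scheduling.** Scheduling on unrelated machines is the private-chores counterpart of our problem. For real-valued costs, Nisan and Ronen [2001] proved a lower bound of $n$ for *additive* mechanisms, which price each task separately and correspond to our stepwise notion. Christodoulou et al. [2023] extended the bound to all deterministic mechanisms. Anastasiadis et al. [2026] and Wang et al. [2026] proved a bound of $(n+1)/2$ for randomized ones, the former with at most two eligible machines per task.

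When each cost takes one of two known values, Lavi and Swamy [2009] obtain constant ratios. This is the closest positive result to ours, but there every choice burdens a single, publicly known agent. A public chore burdens an arbitrary set of agents, and that set is determined by the reports.

**Compensation and Stability.** Compensation mechanisms for siting a noxious facility go back to Kunreuther and Kleindorfer [1986]. The idea of letting a strong direct incentive absorb a small indirect influence appears in Nissim et al. [2012]. We combine it with statistics that are insensitive to any one agent, in the spirit of node-private graph analysis [Kasiviswanathan et al., 2013]. Section 4.3 adapts the iterative approximation of core numbers [Chan et al., 2021].

## 2 Preliminaries

Write $[z]=\{1,\dots,z\}$. An *instance* $\mathcal I$ has agents $N=[n]$ with $n\ge2$, projects $P=\{p_1,\dots,p_m\}$, and timesteps $T=[\ell]$. Agent $i$ has a *disapproval vector* $(D_{i1},\dots,D_{i\ell})$ with $D_{ik}\subseteq P$. An *outcome* $\mathbf o\in P^\ell$ gives her disutility $d_i(\mathbf o)=|\{k:o_k\in D_{ik}\}|$. We write
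$$\mathrm{OPT}=\min_{\mathbf o}\max_{i} d_i(\mathbf o),\qquad \gamma=\max_{k,p}|\{i:p\in D_{ik}\}|.$$
An outcome attaining $\mathrm{OPT}$ is a *Min-Max outcome*.

A *mechanism* maps the reported instance to an outcome and to a payment $\pi_{ik}\in\mathbb R$ for each agent and timestep. The *net cost* of $i$ at $k$ is $\mathbf 1[o_k\in D_{ik}]-\pi_{ik}$, evaluated with her true disapproval set. For randomized mechanisms we take expectations, which we assume are finite.

**Definition 2.1.** A mechanism is *strategyproof* (SP) if, whatever the others report, an agent's true vector minimizes the sum of her net costs among all vectors she could report. It is *stepwise SP* if her true vector minimizes her net cost at $k$ for every $k\in T$.

Stepwise SP implies SP. It is equivalent to SP under every nonnegative weighting of the net costs over time.

A mechanism is *$\rho$-approximate* if $\mathbb E[d_i(\mathbf o)]\le\rho\cdot\mathrm{OPT}$ for all instances and all agents $i$. As in truthful scheduling, payments do not enter the objective. Our lower bounds also apply to the larger quantity $\mathbb E[\max_i d_i(\mathbf o)]$.

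We use the standard weak monotonicity condition [Nisan and Ronen, 2001].

**Lemma 2.2.** *Let $\mathcal I,\mathcal I'$ differ only in the vector of agent $i$, and let $f,f'$ be the respective distributions of $o_k$. A stepwise SP mechanism satisfies*
$$f(D_{ik})-f(D'_{ik})\le f'(D_{ik})-f'(D'_{ik}).$$
*An SP mechanism satisfies the sum of these inequalities over $k$.*

*Proof.* Add the incentive constraints for the two directions of misreporting. The payments cancel. ∎

Lower bounds extend to larger $m$ by duplicating a project, which does not change $\gamma$. The upper bounds of $n$ come from Greedy Min-Sum, which selects a least-disapproved project at each timestep and breaks ties lexicographically. It is SP without payments [Elkind et al., 2025], and it is stepwise SP because it treats timesteps separately. Its maximum disutility is at most the minimum total disutility, hence at most $n\cdot\mathrm{OPT}$.

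## 3 Two Baseline Impossibilities

We first show that payments are necessary for any sublinear ratio. The misreport below creates a star with one unavoidable chore at its center, a configuration familiar from scheduling lower bounds.

**Theorem 3.1.** *Let $m\ge2$. Every SP mechanism without payments, possibly randomized, has ratio at least $(n+1)/2$, even on instances with $\gamma=1$.*

*Proof.* Let $m=2$ and $\ell=n$, and let the ratio be $\rho$. A *layout* assigns each agent a pair in $[n-1]\times P$, so that all $n-1$ timesteps are used and the two agents who share a timestep have different projects. Each agent disapproves only her assigned project at her assigned timestep.

Draw a uniformly random layout. Let $k$ be the shared timestep, and let $i$ be a uniformly random one of its two agents. Exactly one of the two disapproves $o_k$, so the expected disutility of $i$ is $1/2$.

Now let $i$ misreport. At each $t\le n-1$, exactly one other agent disapproves a project, and $i$ disapproves the opposite project. At timestep $n$ she disapproves both. The resulting instance $\mathcal J$ has $\gamma=1$ and $\mathrm{OPT}=1$. Hence, in expectation, at most $\rho-1$ of the first $n-1$ selections lie in her reported sets.

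Conditioned on $\mathcal J$, the timestep $k$ is uniform on $[n-1]$. Her true expected disutility is therefore at most $(\rho-1)/(n-1)$. By SP, this is at least $1/2$. ∎

Payments, in turn, cannot remove the need to approximate. The proof is in Appendix A.

**Proposition 3.2.** *No mechanism that always returns a Min-Max outcome is SP, even with payments, $n=4$, and $m=2$.*

## 4 Mechanisms for Two Projects

Let $m=2$. The *sides* at timestep $k$ are
$$A_k=\{i:D_{ik}=\{p_1\}\},\qquad B_k=\{i:D_{ik}=\{p_2\}\}.$$
Selecting $p_1$ *hits* $A_k$, and selecting $p_2$ hits $B_k$. Two agents *clash* at $k$ if they are on opposite sides. Let $c(j,b)$ be the number of timesteps at which $j$ and $b$ clash.

Fix a Min-Max outcome $\mathbf o^*$. It hits one of the two agents in every clash, and its total disutility is at most $n\cdot\mathrm{OPT}$. Thus
$$c(j,b)\le2\,\mathrm{OPT},\qquad \sum_{k\in T}|\text{side hit by }o^*_k|\le n\cdot\mathrm{OPT}.\tag{1}$$

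For a nonnegative vector $v$, let $v_{(h)}$ be its $h$-th largest entry, or $0$ if it has fewer than $h$ entries. Let $\operatorname{trim}_s(v)=\sum_{h>s}v_{(h)}$. If $v'\le v$ in all coordinates but at most one, then
$$v'_{(h+1)}\le v_{(h)},\qquad \operatorname{trim}_{s+1}(v')\le\operatorname{trim}_s(v).\tag{2}$$

### 4.1 Stable Corrections

We modify majority rule by a term that may depend on the entire instance, but that no agent can move by enough to cancel her own ballot. Let $\mathcal I^{-i}$ be $\mathcal I$ with all of $i$'s disapproval sets emptied. A family of functions $\mu_k(\mathcal I)\in\mathbb R\cup\{\pm\infty\}$ is a *stable correction* if, for all $\mathcal I$, $i$, and $k$,
$$i\notin B_k\ \Rightarrow\ \mu_k(\mathcal I)\ge\mu_k(\mathcal I^{-i})-1,\qquad i\notin A_k\ \Rightarrow\ \mu_k(\mathcal I)\le\mu_k(\mathcal I^{-i})+1.$$
The *corrected majority rule* selects $p_1$ at $k$ if and only if
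$$Z_k(\mathcal I):=2(|A_k|-|B_k|)+\mu_k(\mathcal I)\le0.$$

**Lemma 4.1.** *For every stable correction, the corrected majority rule is stepwise SP with payments $\pi_{ik}\in\{0,1\}$ determined by $o_k$ and $Z_k(\mathcal I^{-i})$. Every agent on the side that is hit is paid $1$.*

*Proof.* Fix $i$ and $k$. Let $z=Z_k(\mathcal I^{-i})$, which does not depend on $i$'s report. By stability, $Z_k\ge z+1$ if $i\in A_k$, and $Z_k\le z-1$ if $i\in B_k$. Otherwise $z-1\le Z_k\le z+1$.

- If $z\le-1$, pay $i$ one unit exactly when $o_k=p_1$. If her true set is $\{p_1\}$, both projects have net cost $0$. For any other true set, truthful reporting yields $p_1$, whose net cost is at most $0$, while that of $p_2$ is at least $0$.
- If $z>1$, pay her one unit exactly when $o_k=p_2$. The argument is symmetric.
- If $-1<z\le1$, pay nothing. If she is on a side, truthful reporting ensures that the other side is hit. Otherwise she is indifferent.

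Her side can be hit only in the first two cases, and only by the project for which she is paid. ∎

Agents who raise no objection may be paid as well. This is what removes the temptation to object for money.

### 4.2 A Square-Root Approximation

**Theorem 4.2.** *For $m=2$, there is a deterministic polynomial-time stepwise SP mechanism with payments in $\{0,1\}$ and ratio at most $22\sqrt n+29$.*

We would like to give extra weight to agents whose exposure to losses is much larger than $\mathrm{OPT}$. However, one misreport can change both quantities drastically. We therefore use a trimmed measure of exposure, and replace $\mathrm{OPT}$ by an order statistic of the opposing agents' clash counts. The extra weight is the amount of trimming that the comparison survives.

The mechanism Trimmed Claims has an integer parameter $r\ge1$ and a real parameter $\alpha>0$. At timestep $k$ it inspects a window $W_k$. Here $W_k=T$, and in Section 6 we take $W_k=[k]$. The two lemmas below hold for both choices.

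Let $n_t=|A_t|+|B_t|$, and let $C_k(j,b)$ be the set of timesteps in $W_k$ at which $j$ and $b$ clash. For $s\in[4r]$, define
$$e_{k,s}(j)=\operatorname{trim}_s\Bigg(\bigg(\sum_{t\in C_k(j,b)}\frac1{n_t+s}\bigg)_{b\ne j}\Bigg),$$
and let $\lambda_{k,s}(j)$ be the $(4r+1-s)$-th largest entry of $(|C_k(j,b)|)_{b\ne j}$.

The *claim* $u_k(S,S')$ of a set $S$ against a set $S'$ is the largest $s\in[4r]$ such that
$$\max_{a\in S}e_{k,s}(a)>\alpha\max_{b\in S'}\lambda_{k,s}(b).\tag{3}$$
Empty maxima are $0$, and the claim is $0$ if no such $s$ exists. The mechanism is the corrected majority rule with
$$\mu_k=\tfrac12\big(u_k(A_k,B_k)-u_k(B_k,A_k)\big).$$

**Lemma 4.3.** *This correction is stable.*

*Proof.* Let $\mathcal J,\mathcal J'$ differ only in the vector of $i$. The sets $C_k(j,b)$ with $j,b\ne i$ are the same in both, and each $n_t$ changes by at most $1$. So for $j\ne i$ and $2\le s\le4r$, (2) gives
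$$e_{k,s-1}(j;\mathcal J')\ge e_{k,s}(j;\mathcal J),\qquad \lambda_{k,s-1}(j;\mathcal J')\le\lambda_{k,s}(j;\mathcal J).$$
Consequently, whenever $i\notin S$, $S\subseteq Q$, and $Q'\subseteq S'\setminus\{i\}$, we have
$$u_k(Q,Q';\mathcal J')\ge u_k(S,S';\mathcal J)-1.$$
If $i\notin B_k$, two applications of this inequality yield
$$u_k(A_k,B_k;\mathcal I)\ge u_k(A_k\setminus\{i\},B_k;\mathcal I^{-i})-1,$$
$$u_k(B_k,A_k\setminus\{i\};\mathcal I^{-i})\ge u_k(B_k,A_k;\mathcal I)-1.$$
Hence $\mu_k(\mathcal I)\ge\mu_k(\mathcal I^{-i})-1$. The other condition is symmetric. ∎

Now fix an agent $j$. When she is on a side at timestep $t$, call it $S_t$ and call the opposite side $S'_t$. Let $X$ be the set of timesteps at which the mechanism hits $S_t$, $|S'_t|\le r$, and $u_t(S'_t,S_t)=0$.

**Lemma 4.4.** *The outcome $\mathbf o$ of Trimmed Claims satisfies*
$$d_j(\mathbf o)\le\Big(1+\frac nr+16r+\frac{4n}\alpha\Big)\mathrm{OPT}+|X|.\tag{4}$$
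*Moreover, for every $k\in X$,*
$$\sum_{t\in X\cap W_k}\frac{|S'_t|}{2|S'_t|+4|S'_k|}\le2(\alpha+1)\,\mathrm{OPT}.\tag{5}$$

*Proof.* Consider the timesteps outside $X$ at which $j$ disapproves $o_t$. At no more than $\mathrm{OPT}$ of them does she also disapprove $o^*_t$. At each of the others, she is on a side and $\mathbf o^*$ hits $S'_t$. By (1), at most $n\cdot\mathrm{OPT}/r$ of these have $|S'_t|>r$. The remaining ones have $u_t(S'_t,S_t)>0$, and we count them by charging.

For each agent $b$, define
$$E(b)=\sum_{a\ne b}\ \sum_{t\in T:\ a,b\text{ clash at }t}\frac1{n_t}.$$
By (1),
$$\sum_bE(b)=\sum_{t:\,n_t>0}\frac{2|A_t||B_t|}{n_t}\le2\sum_t\min\{|A_t|,|B_t|\}\le2n\cdot\mathrm{OPT}.$$
If $u_t(S'_t,S_t)=s>0$, then some $b\in S'_t$ satisfies
$$E(b)\ge e_{t,s}(b)>\alpha\lambda_{t,s}(j)\ge\alpha\lambda_{t,1}(j).$$
Charge $t$ to one such $b$. Let $M_b$ be the number of timesteps charged to $b$, so that $M_b\le c(j,b)\le2\,\mathrm{OPT}$. The agents with $M_b\le2E(b)/\alpha$ receive at most $4n\cdot\mathrm{OPT}/\alpha$ charges in total.

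For every other agent $b$, the last timestep $t_b$ charged to her satisfies $\lambda_{t_b,1}(j)<M_b/2$. Divide these agents into classes $h=0,1,\dots$ according to
$$2^{-h}\,\mathrm{OPT}<M_b\le2^{1-h}\,\mathrm{OPT}.$$
Suppose a class has at least $4r$ members, and let $b$ be the member with the latest $t_b$. The window $W_{t_b}$ contains every timestep charged to the class. Thus $\lambda_{t_b,1}(j)>2^{-h}\,\mathrm{OPT}\ge M_b/2$, a contradiction. All classes together therefore receive at most $4r\sum_{h\ge0}2^{1-h}\,\mathrm{OPT}=16r\cdot\mathrm{OPT}$ charges. This proves (4).

For $t\in X$, the selection rule gives $4|S_t|+u_t(S_t,S'_t)\le4|S'_t|$. Hence $1\le|S_t|\le|S'_t|$, so $n_t\le2|S'_t|$ and $u_t(S_t,S'_t)<4|S'_t|$.

Fix $k\in X$ and let $s=4|S'_k|\in[4r]$. Condition (3) fails for $(S_k,S'_k)$ at this $s$, so $e_{k,s}(j)\le2\alpha\,\mathrm{OPT}$ by (1). Each of the $s$ entries discarded in computing $e_{k,s}(j)$ is at most $2\,\mathrm{OPT}/s$. The untrimmed sum is thus at most $2(\alpha+1)\,\mathrm{OPT}$. Each $t\in X\cap W_k$ contributes $|S'_t|/(n_t+s)$ to that sum, which proves (5). ∎

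*Proof of Theorem 4.2.* The incentive claim follows from Lemmas 4.1 and 4.3. If $X\ne\varnothing$, choose $k\in X$ with the smallest $|S'_k|$. Every term in (5) is then at least $1/6$. Since $W_k=T$, we get $|X|\le12(\alpha+1)\,\mathrm{OPT}$. By (4), the ratio is at most
$$13+\frac nr+16r+\frac{4n}\alpha+12\alpha.$$
For $r=\lceil\sqrt n/4\rceil$ and $\alpha=\sqrt n/2$, this is at most $22\sqrt n+29$. The outcome and payments require evaluating $\mu$ on $\mathcal I$ and on each $\mathcal I^{-i}$, which takes polynomial time. ∎

### 4.3 Local Projects

A better ratio is possible when each project affects few agents. Appendix B proves the following by applying Lemma 4.1 to a trimmed version of the core numbers of the clash graph.

**Theorem 4.5.** *Let $m=2$ and $\Gamma\in[n]$. There is a deterministic polynomial-time mechanism with payments in $\{0,1\}$ that is stepwise SP on all instances and has ratio at most $14\,\Gamma\lceil\log_2n\rceil$ on those with $\gamma\le\Gamma$.*

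## 5 Limits of Stepwise Compensation

Both proofs in this section compare instances in which the approximation guarantee forces conflicting decisions at a random timestep. Agents not mentioned disapprove nothing.

### 5.1 Two Projects

The next result shows that Theorem 4.2 is tight up to a constant factor, and Theorem 4.5 up to a logarithmic factor.

**Theorem 5.1.** *Let $m=2$ and $\Gamma\in[n]$. Every stepwise SP mechanism, possibly randomized, has ratio at least $\frac12\min\{\Gamma,\lfloor\sqrt{n-1}\rfloor\}$ on instances with $\gamma\le\Gamma$.*

*Proof.* Let $q$ be this minimum and $\rho$ the ratio. We use $q$ blocks of $q$ timesteps each. Every block has its own *owner*, an agent who disapproves $p_1$ throughout that block. There are $q(q-1)+1$ further agents, making $q^2+1\le n$ in all.

A *closed configuration* marks one timestep $t_h$ in each block $h$. It also partitions the further agents into one agent $a$ and teams $Y_1,\dots,Y_q$ of size $q-1$. Team $Y_h$ disapproves $p_1$ at $t_h$, and $a$ disapproves $p_2$ at all marked timesteps.

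An *open configuration* has one special block $v$. Each block $h\ne v$ has a marked timestep and a team, as above. The remaining $q$ further agents are matched bijectively to the timesteps of block $v$. Each of them disapproves $p_2$ at her own timestep and at all $q-1$ marked timesteps.

In either configuration, selecting $p_1$ at the marked timesteps and $p_2$ elsewhere shows that $\mathrm{OPT}\le1$.

Draw uniformly a closed configuration, a block $v$, and a bijection from $Y_v$ to the unmarked timesteps of that block. Let $k=t_v$. Matching $a$ to $k$ and keeping the other blocks' marks and teams gives an open configuration.

Given the closed configuration, $k$ is uniform among its marked timesteps. The guarantee for $a$ gives
$$\Pr[o_k=p_1\text{ in the closed instance}]\ge1-\rho/q.$$
Given the open configuration, $k$ is uniform in block $v$, since each choice of $k$ corresponds to exactly one draw. The guarantee for the owner of block $v$ gives
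$$\Pr[o_k=p_1\text{ in the open instance}]\le\rho/q.$$

The two instances differ only in the vectors of $Y_v$. Change these one at a time from open to closed. All instances along the way have $\gamma\le q$. Each change replaces an agent's set at $k$ from $\varnothing$ to $\{p_1\}$, so by Lemma 2.2 it cannot increase the probability of $o_k=p_1$. Hence $1-\rho/q\le\rho/q$. ∎

### 5.2 Three Projects

With a third project, a single agent can block an option that everyone else accepts, and so create conflicts among other agents. This restores the linear lower bound.

**Theorem 5.2.** *Let $m\ge3$ and $n\ge5$. Every stepwise SP mechanism, possibly randomized, has ratio at least $\lfloor n/5\rfloor/27$, even on instances with $\gamma\le3$.*

*Proof.* Let $m=3$ and $q=\lfloor n/5\rfloor$, and let $\rho$ be the ratio. The timesteps are the cells $(x,y)\in\mathbb Z_q^2$. Row $x$ has agents $a_x,a'_x$, column $y$ has agents $b_y,b'_y$, and diagonal $z=x+y$ has an agent $g_z$. A labeling $\sigma$ gives each cell one of three labels, which determines its disapprovals:

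| Label of $(x,y)$ | Disapprove $p_1$ | Disapprove $p_2$ |
|---|---|---|
| $\mathsf R$ | $a_x$ | $b_y,b'_y,g_{x+y}$ |
| $\mathsf C$ | $a_x,a'_x,g_{x+y}$ | $b_y$ |
| $\mathsf D$ | $a_x,a'_x$ | $b_y,b'_y$ |

We obtain three kinds of instance by letting one agent also disapprove $p_3$ at certain *contested* cells.

- In $\mathrm{Row}(\sigma,x)$, agent $a'_x$ does so at the $\mathsf R$-cells of row $x$.
- In $\mathrm{Col}(\sigma,y)$, agent $b'_y$ does so at the $\mathsf C$-cells of column $y$.
- In $\mathrm{Diag}(\sigma,z)$, agent $g_z$ does so at the $\mathsf D$-cells of diagonal $z$.

All have $\gamma\le3$ and $\mathrm{OPT}\le1$. For the latter, select $p_3$ at uncontested cells. At contested cells, select $p_2$ in a row instance and $p_1$ otherwise.

Draw $\sigma$ and $k=(x,y)$ independently and uniformly, and put $z=x+y$. Let $\sigma^{\mathsf R},\sigma^{\mathsf C},\sigma^{\mathsf D}$ be obtained by resetting the label of $k$. Let $f,f',h$ be the distributions of $o_k$ in $\mathrm{Row}(\sigma^{\mathsf R},x)$, $\mathrm{Col}(\sigma^{\mathsf C},y)$, and $\mathrm{Diag}(\sigma^{\mathsf D},z)$, respectively. Write $f_1$ for $f(p_1)$, and so on.

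In $\mathrm{Row}(\sigma,x)$, agent $a_x$ disapproves $p_1$ at every contested cell. So the probability that $k$ is contested and $o_k=p_1$ is at most $\rho/q$. The pair $(\sigma^{\mathsf R},k)$ is distributed as $(\sigma,k)$ conditioned on $\sigma(k)=\mathsf R$, an event of probability $1/3$. Hence $\mathbb E f_1\le3\rho/q$. The same argument for $a'_x$, $b_y$, $b'_y$, and $g_z$ gives
$$\mathbb Ef_1,\ \mathbb Ef_3,\ \mathbb Ef'_2,\ \mathbb Ef'_3,\ \mathbb Eh_3\ \le\ 3\rho/q.\tag{6}$$

The instances $\mathrm{Row}(\sigma^{\mathsf R},x)$ and $\mathrm{Diag}(\sigma^{\mathsf D},z)$ differ only in the vectors of $g_z$ and $a'_x$. Starting from the former, change the vector of $g_z$. The new instance has $\gamma\le3$; let $w$ be its distribution of $o_k$. The set of $g_z$ at $k$ changes from $\{p_2\}$ to $\{p_3\}$, so Lemma 2.2 gives $f_2-f_3\le w_2-w_3$.

Next change the vector of $a'_x$. Her set at $k$ changes from $\{p_3\}$ to $\{p_1\}$, so $w_3-w_1\le h_3-h_1$. Together,
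$$h_1-h_3\le w_1-w_3\le1-(w_2-w_3)\le1-(f_2-f_3)=f_1+2f_3.$$
Symmetrically, $h_2-h_3\le f'_2+2f'_3$. Therefore
$$1=h_1+h_2+h_3\le3h_3+f_1+2f_3+f'_2+2f'_3.$$
Taking expectations and using (6), we obtain $1\le27\rho/q$. ∎

## 6 Online Setting

A mechanism is *online* if its selection and payments at $k$ depend only on the reports for timesteps $1,\dots,k$. Let $\mathrm{OPT}_k$ be the optimum of the instance truncated after $k$. Elkind et al. [2025] show that Greedy Min-Sum is a factor $\Omega(n)$ from this benchmark, already for two projects.

**Theorem 6.1.** *For $m=2$, there is a deterministic polynomial-time online stepwise SP mechanism with payments in $\{0,1\}$ such that, for every $k$, each agent's disutility over the first $k$ timesteps is $O(\sqrt{n\log n})\cdot\mathrm{OPT}_k$.*

*Proof.* Run Trimmed Claims with $W_k=[k]$, $r=\lceil\sqrt n/4\rceil$, and $\alpha=\sqrt{n/H}$, where $H=1+\lfloor\log_2r\rfloor$. Lemmas 4.1 and 4.3 give stepwise SP with online payments. The mechanism does not use $\ell$, so it suffices to prove the bound at the last timestep.

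Split $X$ into at most $H$ classes by the value of $\lfloor\log_2|S'_t|\rfloor$. Let $k$ be the last timestep of a class. Every member $t$ of the class lies in $W_k$ and has $|S'_k|<2|S'_t|$, so it contributes at least $1/10$ to (5). Thus $|X|\le20H(\alpha+1)\,\mathrm{OPT}$. By (4), the ratio is $O(\sqrt{nH})$. ∎

In particular, the mechanism meets every feasible set of checkpoint constraints, in the sense of Elkind et al. [2025], up to this factor. It does not need to know the constraints.

## 7 Conclusion

For two projects, compensation improves the truthful approximation of Min-Max from $\Theta(n)$ to $O(\sqrt n)$. Under stepwise strategyproofness this is optimal, and a third project brings the ratio back to $\Theta(n)$.

The main open question is whether mechanisms that are SP but not stepwise SP can do asymptotically better. It also remains to close the logarithmic gaps in Theorems 4.5 and 6.1. Finally, our mechanisms may spend $n$ units per timestep, and it would be useful to know what a smaller budget can achieve.

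# Appendix

## A Omitted Proof in Section 3

### Proof of Proposition 3.2

Define $\mathcal I'$ with nine timesteps as follows.

| Timesteps | Disapprove $p_1$ | Disapprove $p_2$ |
|---|---|---|
| 1, 2 | 1 | 2 |
| 3, 4 | 1 | 3 |
| 5 | 4 | 2, 3 |
| 6, 7, 8 | 2, 3, 4 | 2, 3, 4 |
| 9 | 4 | 4 |

Selecting $p_1$ at timesteps 1–4 and $p_2$ at 5 gives every agent disutility $4$. Selecting $p_1$ at 5 gives agent 4 disutility $5$. So every Min-Max outcome of $\mathcal I'$ has $o_5=p_2$.

Obtain $\mathcal I$ by letting agent 1 also disapprove $p_1$ at 5 and both projects at 6–9. Selecting $p_2$ at 1–4 and $p_1$ at 5 gives every agent disutility $5$. If instead $o_5=p_2$ and agents 2 and 3 have disutility at most $5$, then $p_1$ is selected at least twice among timesteps 1–4. Agent 1 then has disutility at least $6$. So every Min-Max outcome of $\mathcal I$ has $o_5=p_1$.

The summed inequality of Lemma 2.2 for agent 1 now reads $1+4\le0+4$, a contradiction. ∎

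## B Omitted Proof in Section 4

### Proof of Theorem 4.5

Let $L=\lceil\log_2n\rceil$ and $\Delta=4\Gamma$. For integers $s\le0$, set $\kappa_s(j)=\infty$. For $s\ge1$, let $\kappa_s(j)$ be the largest integer $y\ge0$ with
$$\operatorname{trim}_s\Big(\big(c(j,b)\cdot\mathbf 1[\kappa_{s-\Delta}(b)\ge y-1]\big)_{b\ne j}\Big)\ge y.\tag{7}$$
This value is at most $n\ell$.

If $\mathcal J,\mathcal J'$ differ at most in the vector of $i$, then
$$\kappa_{s+1}(j;\mathcal J')\le\kappa_s(j;\mathcal J)\qquad\text{for all }j\ne i\text{ and all }s.\tag{8}$$
This is trivial for $s\le0$. For $s\ge1$, induction shows that the vector in (7) for $(\mathcal J',s+1,y)$ is at most the vector for $(\mathcal J,s,y)$ outside coordinate $i$, and we apply (2). Taking $\mathcal J'=\mathcal J$ shows that $\kappa_s(j)$ is nonincreasing in $s$.

**The mechanism.** Let $s_0=L\Delta-2\Gamma$. Use the corrected majority rule with
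$$\mu_k=\sup\Big\{s\in\mathbb Z:\ \max_{a\in A_k}\kappa_{s_0+s}(a)>\max_{b\in B_k}\kappa_{s_0-s}(b)\Big\},$$
where empty maxima are now $-1$ and $\sup\varnothing=-\infty$. Call the integers in this set *valid*. The set is downward closed.

If $A_k=\varnothing$, then $\mu_k=-\infty$. If only $B_k$ is empty, then $\mu_k=+\infty$. In both cases the rule hits an empty side. Otherwise $-s_0$ is valid and $s_0$ is not, so $\mu_k$ is computable in polynomial time.

**Stability.** Suppose $i\notin B_k$ and $s$ is valid in $\mathcal I^{-i}$. By (8),
$$\max_{A_k}\kappa_{s_0+s-1}(\cdot;\mathcal I)\ge\max_{A_k\setminus\{i\}}\kappa_{s_0+s}(\cdot;\mathcal I^{-i})>\max_{B_k}\kappa_{s_0-s}(\cdot;\mathcal I^{-i})\ge\max_{B_k}\kappa_{s_0-s+1}(\cdot;\mathcal I),$$
so $s-1$ is valid in $\mathcal I$. Likewise, if $i\notin A_k$ and $s$ is valid in $\mathcal I$, then $s-1$ is valid in $\mathcal I^{-i}$. The correction is therefore stable, and Lemma 4.1 applies.

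**Approximation.** Assume $\gamma\le\Gamma$. If $\mathrm{OPT}=0$, every timestep has an empty side and nobody disapproves both projects, so all disutilities are $0$. Assume $\mathrm{OPT}\ge1$, fix an agent $j$, and let $K=\kappa_{L\Delta}(j)$.

Suppose $j$'s side is hit at $k$. Both sides are then nonempty, so their sizes differ by less than $\Gamma$. If $j\in A_k$, then $\mu_k<2\Gamma$, so $2\Gamma$ is not valid. If $j\in B_k$, then $\mu_k>-2\Gamma$, so $-2\Gamma$ is valid. In either case, $j$ clashes at $k$ with some $b$ satisfying $\kappa_{(L-1)\Delta}(b)\ge K$.

Condition (7) fails for $s=L\Delta$ and $y=K+1$, and each discarded entry is at most $2\,\mathrm{OPT}$. So $j$'s side is hit at most $K+2L\Delta\cdot\mathrm{OPT}$ times. Adding the timesteps at which she disapproves both projects gives
$$d_j(\mathbf o)\le K+(8\Gamma L+1)\,\mathrm{OPT}.\tag{9}$$

To bound $K$, define
$$U_h=\{b:\kappa_{(L-h)\Delta}(b)\ge K-h\},\qquad h=0,\dots,L.$$
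Then $j\in U_0\subseteq\dots\subseteq U_L$. Since $2^L\ge n$, some $h<L$ has $|U_{h+1}|\le2|U_h|$. Write $U=U_{h+1}$. By (7), every $a\in U_h$ has $\sum_{b\in U}c(a,b)\ge K-h$. Hence
$$(K-L)|U_h|\le\sum_{a,b\in U}c(a,b)=\sum_t2|A_t\cap U||B_t\cap U|\le2\Gamma\sum_{a\in U}d_a(\mathbf o^*)\le4\Gamma|U_h|\cdot\mathrm{OPT}.$$
The middle inequality holds because $\mathbf o^*$ hits one side at each timestep and the other side has at most $\Gamma$ members. Thus $K\le L+4\Gamma\cdot\mathrm{OPT}$. By (9),
$$d_j(\mathbf o)\le(L+4\Gamma+8\Gamma L+1)\,\mathrm{OPT}\le14\,\Gamma L\cdot\mathrm{OPT}.\qquad∎$$
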